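\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\{-1,1\}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Mc}{\mathsf{M}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\Hc}{\mathsf{H}}
\newcommand{\Bet}{\mathsf{Bet}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\ind}{\mathbf{1}}

\title{A Sharp Threshold for Weakly Accurate Differentially Private Algorithms\\ via Betting on the Padding}
\author{Claude}
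\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peter, Tsfadia and Ullman \cite{PTU24} derive smooth lower bounds for differentially private (DP) algorithms from one hard task: given an $n\times d$ sign matrix in which all but an $\alpha$ fraction of the columns are constant, recover $90\%$ of the constant columns with probability $\beta$. They show that $(1,\frac{\beta}{4n})$-DP forces $n=\Omega(\sqrt{\alpha d}/\log^{1.5}(\alpha d/\beta))$. This is vacuous for $\beta\le\exp(-(\alpha d)^{1/3})$.

We show that the task keeps its full hardness until random guessing solves it.
\begin{enumerate}
\item In the setting above, $n=\Omega(\sqrt{\alpha d\log(\alpha d)})$ for every $\beta\ge 2^{-0.53d}$, and this is tight. For $\beta\le2^{-0.54d}$ no data is needed.
\item The same threshold phenomenon holds for mechanisms that output exponentially long lists of candidates, and for agreement rates close to $1/2$. Below the guessing threshold we determine the sample complexity up to a constant factor, for all privacy parameters $\eps>0$ and $\delta\ge0$.
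\item As applications, we get lower bounds for DP averaging with $2^{\Omega(d)}$ candidates, and for DP clustering with up to $2^{\Omega(d)}$ centers, that lose nothing in the number of candidates or centers.
\end{enumerate}
The main tool is a reduction that adds known padding columns to the input and uses them to identify the rare good outputs, by running a multiplicative-weights algorithm over the padding.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the output of an algorithm may depend on any one input row. In high dimension this has a price in sample size, and fingerprinting codes \cite{BS98,Tar08,BUV14} are the usual way to prove that the price must be paid.

\paragraph{DP Averaging.}
Suppose that $n$ points in $\mathbb R^d$ have diameter $r$ and lie in an unknown location, and that we want their average up to error $\lambda r$ for some $\lambda\ge1$. About $\sqrt d/\lambda$ points are sufficient \cite{TCKMS22,AL22} and necessary \cite{NME22,PTU24}. Peter, Tsfadia and Ullman \cite{PTU24} obtain the lower bound from a general theorem on \emph{weakly accurate} mechanisms, which they also apply to clustering and to the top singular vector.

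\paragraph{Lower Bounds When Good Outputs Are Rare.}
Reductions often produce algorithms whose output is rarely good. A clustering algorithm, for example, returns $k$ centers, and we may know only that one of them is near a given cluster. A tracing argument must then fail with probability smaller than that of a good output. This requires a longer code and gives a weaker bound. Is the loss real? In other words, can a private algorithm save samples by being right very rarely, or by outputting a very long list?

We show that it cannot, unless the requirement is so weak that it can essentially be met without the data.

\subsection{Our Results}

\subsubsection{Main Hardness Results}

We extend the definitions of \cite{PTU24} by an advantage $\eta\in(0,1]$ and a list size $\ell$.

\begin{definition}[Marked Columns and Agreement]
A column of $X\in\oo^{n\times d}$ is \emph{$b$-marked} if all its entries equal $b$. Let $\cJ_X^b$ be the set of these columns. We call $X$ \emph{$\alpha$-padded} if $|\cJ^b_X|\ge\frac12(1-\alpha)d$ for both $b\in\oo$. A vector $q$ \emph{$\eta$-agrees} with $X$ if, for both $b$, it equals $b$ on at least a $\frac{1+\eta}2$ fraction of $\cJ_X^b$.
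\end{definition}

\begin{definition}[Weak Accuracy]
Let $\alpha,\beta,\eta\in(0,1]$. A mechanism $\Mc\colon\oo^{n\times d}\to([-1,1]^d)^\ell$ is \emph{$(\alpha,\beta,\eta,\ell)$-weakly-accurate} if for every $\alpha$-padded $X$, with probability at least $\beta$, some vector in the list $\Mc(X)$ $\eta$-agrees with $X$.
\end{definition}

The notion of \cite{PTU24} is the case $\eta=0.8$, $\ell=1$. Their main theorem is the following.

\begin{fact}[{\cite[Theorem 1.4]{PTU24}}]\label{fact:ptu}
An $(\alpha,\beta,0.8,1)$-weakly-accurate $(1,\frac\beta{4n})$-DP mechanism has $n=\Omega(\sqrt{\alpha d}/\log^{1.5}(\alpha d/\beta))$.
\end{fact}

Random guessing limits how far such a statement can extend. Its success exponent is
\[
D(\eta):=\tfrac{1+\eta}2\ln(1+\eta)+\tfrac{1-\eta}2\ln(1-\eta)\ \ge\ \eta^2/2 .
\]

\begin{fact}[Guessing]\label{fact:guess}
If $\beta\le0.9$ and $\ell/\beta\ge3(d+1)^4e^{D(\eta)d}$, then outputting $\ell$ independent uniform vectors from $\oo^d$ is $(\alpha,\beta,\eta,\ell)$-weakly-accurate.
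\end{fact}

Our main theorem holds all the way up to this exponent. Throughout, $\gamma\in(0,1)$ is an arbitrary constant, and $C_\gamma$ and $c_\gamma>0$ are sufficiently large and sufficiently small constants that depend only on $\gamma$. We exclude degenerate cases by assuming
\begin{equation}\label{eq:standing}
\alpha d\ge1\qquad\text{and}\qquad\eta^2d\ge C_\gamma\ln(2d).
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Assume \eqref{eq:standing} and $\ell/\beta\le e^{(1-\gamma)D(\eta)d}$. If $\Mc$ is $(\alpha,\beta,\eta,\ell)$-weakly-accurate and $(\eps,\delta)$-DP, with $\eps\ge1$ and $\delta\le\frac{\beta}{2n}$, then
\[
n\ \ge\ c_\gamma\cdot\frac{L+\eta\sqrt{\alpha dL}}{\eps},\qquad\text{where }L=\min\{\eps+\ln(\beta/\delta),\ \eta^2d\}.
\]
\end{theorem}

The list size does not appear in the bound or in the condition on $\delta$. The success probability appears in them only through the ratio $\beta/\delta$. This is unavoidable, since running a mechanism with probability $p$ multiplies both $\beta$ and $\delta$ by $p$. As $D(0.8)=(0.5310\ldots)\cdot\ln2$, we get the following.

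\begin{corollary}\label{cor:main}
Let $\alpha d\ge2$ and $\beta\ge2^{-0.53d}$. An $(\alpha,\beta,0.8,1)$-weakly-accurate $(1,\frac{\beta}{4n})$-DP mechanism has
\[
n=\Omega\big(\sqrt{\alpha d\log(\alpha d)}\big).
\]
For $\alpha\le1/2$, $\beta\le0.9$ and large $d$, this is optimal up to an absolute constant.
\end{corollary}

At constant $\beta$ this improves Fact~\ref{fact:ptu} by a factor of $\log^2(\alpha d)$. For $2^{-0.53d}\le\beta\le\exp(-(\alpha d)^{1/3})$ it replaces a trivial bound by the optimal one. For $\beta\le2^{-0.54d}$ and large $d$ there is no lower bound, by Fact~\ref{fact:guess}.

Next we treat all privacy parameters, together with the $k$-cluster version of the task from \cite{PTU24}.

\begin{definition}[Weak Accuracy on $k$ Blocks]
Let $k$ divide $n$, and split the input into $k$ consecutive blocks of $n/k$ rows. A mechanism is \emph{$(\alpha,\beta,\eta,\ell)$-weakly-accurate on $k$ blocks} if, whenever all blocks are $\alpha$-padded, with probability at least $\beta$ one of its $\ell$ output vectors $\eta$-agrees with one of the blocks.
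\end{definition}

\begin{theorem}[Extension of Theorem~\ref{thm:main}]\label{thm:ext}
Assume \eqref{eq:standing} and $k\ell/\beta\le e^{(1-\gamma)D(\eta)d}$. For $\eps>0$ and $\delta\ge0$, let $\Delta=k\delta/\beta$ and, with $1/0=\infty$,
\[
L=\min\Big\{\ln\Big(1+\frac{e^\eps-1}{\Delta}\Big),\ \eta^2d\Big\},\qquad
N=1+\min\Big\{\frac1\Delta,\ \frac{L+\eta\sqrt{\alpha dL}}{\eps}\Big\}.
\]
Every $(\eps,\delta)$-DP mechanism that is $(\alpha,\beta,\eta,\ell)$-weakly-accurate on $k$ blocks has $n\ge c_\gamma kN$. Conversely, if $\alpha\le1/2$ and $\beta,\eta\le0.9$, such a mechanism exists, with $\ell=1$, whenever $n/k\ge CN$ for an absolute constant $C$.
\end{theorem}

We do not optimize the dependence on $\gamma$. The threshold is sharp in $\ell/\beta$, and we make no such claim for $k$.

\subsubsection{Application: Averaging}

A \emph{$(\lambda,\beta,\ell)$-estimator for averaging} receives $r\ge0$ and $n$ points in $\mathbb R^d$ of Euclidean diameter at most $r$. It outputs $\ell$ points, and with probability at least $\beta$ one of them is within $\lambda r$ of the average.

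\begin{theorem}\label{thm:avg}
There is an absolute constant $C$ such that the following holds for $\lambda\ge1$, $d\ge C\lambda^2$ and $\ell/\beta\le2^{d/2}$. If a $(\lambda,\beta,\ell)$-estimator for averaging is $(1,\delta)$-DP for every $r$, with $\delta\le\frac\beta{2n}$, then $n=\Omega(L+\sqrt{dL}/\lambda)$, where $L=\min\{\ln(\beta/\delta),d\}$.
\end{theorem}

The bound of \cite{PTU24} is $\Omega\big(\frac{\sqrt d/\lambda}{\log^{1.5}(d/\beta\lambda)}\big)$, for $\ell=1$. Theorem~\ref{thm:avg} shows that $\sqrt d/\lambda$ points are needed even to narrow the average down to $2^{\Omega(d)}$ candidates.

\subsubsection{Application: Clustering}

The $(k,z)$-clustering cost of centers $c_1,\dots,c_k$ on a dataset is $\sum_x\min_i\|x-c_i\|_2^z$. The case $z=2$ is $k$-means. A \emph{$(\lambda,\xi,\beta)$-approximation algorithm} receives $n$ points in the unit ball of $\mathbb R^d$ and, with probability at least $\beta$, outputs centers of cost at most $\lambda\cdot\mathrm{OPT}+\xi$.

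\begin{theorem}\label{thm:clust}
There is an absolute constant $C$ such that the following holds for $\lambda,z\ge1$, $d\ge C\lambda^{2/z}$, $2\le k\le n$ and $k^2/\beta\le2^{d/2}$. A $(1,\delta)$-DP $(\lambda,\xi,\beta)$-approximation algorithm with $\delta\le\frac\beta{2n}$ has
\[
\xi=\Omega\Big(40^{-z/2}\min\Big\{n,\ kL+\frac{k\sqrt{dL}}{\lambda^{1/z}}\Big\}\Big),\qquad\text{where }L=\min\Big\{\ln\frac{\beta}{k\delta},\ d\Big\}.
\]
\end{theorem}

For constant $\lambda,z,\beta$ and large $n$, the bound of \cite{PTU24} is $\Omega(k\sqrt d/\log^{1.5}(kd))$, and it assumes $\delta\le\frac{\beta}{4nk}$. It shows no cost of dimension once $\log k\ge d^{1/3}$. Theorem~\ref{thm:clust} gives at least $\Omega(k\sqrt d)$ for all $k$ up to $2^{\Omega(d)}$.

\subsection{Related Work}

Bun, Ullman and Vadhan \cite{BUV14} brought fingerprinting codes to DP, and made them robust by hiding the code among constant columns. Varying the amount of this padding is the idea of \cite{PTU24}. Their tools were later used for subspace estimation \cite{Tsf24} and for memory lower bounds \cite{ELM26}. Steinke and Ullman \cite{SU15} construct codes of length $O(\eta^{-4}n^2\log n)$ that tolerate a $\frac12-\eta$ fraction of errors.

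The factor $\sqrt{\log(1/\delta)}$ was first obtained by Steinke and Ullman \cite{SU16}, for one-way marginals and $\delta\le n^{-1-\Omega(1)}$, using group privacy. Lyu and Talwar \cite{LT24} prove it for general counting queries. Feldman, Lyu and Talwar \cite{FLT26} recover several fingerprinting bounds from data processing inequalities. These results concern a single output that is accurate in expectation or with constant probability. Packing arguments \cite{HT10} do tolerate long lists and tiny success probabilities, but they give only the term $L/\eps$ of Theorem~\ref{thm:main}. We know of no earlier bound on the term $\sqrt{\alpha d}$ in that regime.

\subsection{Paper Organization}

Section~\ref{sec:tech} is an overview, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:fpl} proves the lower bound for one output and success probability $0.9$. Section~\ref{sec:frame} extends it to mechanisms whose good outputs are moderately rare. Section~\ref{sec:bet} reaches the guessing threshold and proves Theorems~\ref{thm:main} and~\ref{thm:ext}. The applications are in Section~\ref{sec:apps} and the upper bounds are in Appendix~\ref{sec:upper}.

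\section{Our Technique}\label{sec:tech}

We do not try to trace a rare event. We first turn $\Mc$ into a private mechanism that outputs one vector and succeeds with probability $0.9$, and we trace that mechanism.

\subsection{The Padding as a Holdout Set}

Append padding columns to the input, permute all columns, and run $\Mc$. The reduction knows the padding, so it can test every candidate on it without touching the data. Since $\Mc$ cannot tell padding from the marked columns of the input, a candidate passes the test and is bad on the input only with probability $e^{-\Omega(\eta^2d)}$. We then condition on some candidate passing. Conditioning on an event of probability $\beta$ turns $(\eps,\delta)$ into roughly $(3\eps,\delta/\beta)$. This already proves the theorem when $\ln(\ell/\beta)$ is a small multiple of $\eta^2d$.

\subsection{Betting on the Padding}

Closer to the threshold, the candidates that pass a fixed test may mostly be lucky ones. We therefore reveal the padding gradually. Each candidate starts with wealth $\beta/\ell$, bets about an $\eta$ fraction of its wealth on each padding column, and pays a small fee in each round. One more player holds wealth $1$ and never bets. We stop at a random round and select a player in proportion to wealth.

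An $\eta$-agreeing candidate multiplies its wealth by about $e^{D(\eta)d}$. It therefore overtakes the idle player when $\ell/\beta\ll e^{D(\eta)d}$, which is the threshold. Because of the fee, a candidate with no advantage on the \emph{unrevealed} columns loses money in expectation. The total wealth starts at $1+\beta$ and never drops below $1$, so such candidates cannot be selected much more often than useful ones. The marked columns of the input are among the unrevealed columns. Good outputs are thus no longer rare among the selected candidates, and a holdout test finishes the reduction.

The update rule is the Prod algorithm \cite{CMS07}. Giving nearly all of the initial weight to a default expert is due to Even-Dar, Kearns, Mansour and Wortman \cite{EKMW08}. Stopping at a random round is the usual online-to-batch conversion.

\subsection{A Code With Grouped Rows}

It remains to trace without logarithmic loss. Our code combines Tardos' parametrization by angles \cite{Tar08} with randomly placed constant columns, as in \cite{SU15}. To gain $\sqrt{\log(1/\delta)}$, \cite{SU16} repeat each row about $\ln\frac1{n\delta}$ times, which gains nothing when $\delta\approx1/n$. We use groups of rows that are correlated but not identical. The score can then be computed either per group or per row. Group privacy controls the typical groups, and ordinary privacy controls the rest.

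\subsection{Comparison with Private Selection}

The privacy calculation for conditioning follows Liu and Talwar \cite{LT19}, who amplify the success probability of a private algorithm given a private quality score. Computing that score from the data, with false-positive rate below $\beta/\ell$, takes about $\ln(\ell/\beta)$ rows. This can be of order $d$, far more than the bound we want to prove. Scoring on the padding takes no rows.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Subscripts index rows and superscripts index columns. The vector $\chi(X)\in\{-1,0,1\}^d$ equals $b$ on the $b$-marked columns of $X$ and $0$ on the other, \emph{unmarked}, columns. We also apply $\chi$ to single columns. The function $\sign$ acts on each coordinate, with $\sign(0)=1$. Taking signs preserves $\eta$-agreement, so we may assume that weakly accurate mechanisms output vectors in $\oo^d$.

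\subsection{Concentration}

\begin{fact}[Hoeffding \cite{Hoe63}]\label{fact:hoef}
Let $Z$ be a sum of $N$ terms in $[-1,1]$. Suppose that the terms are independent, or are martingale differences, or consist of independent samples each drawn without replacement from a finite population. Then $\Pr[Z-\E Z\ge x]$ and $\Pr[Z-\E Z\le-x]$ are both at most $e^{-x^2/2N}$ for $x\ge0$.
\end{fact}

The next inequality is a standard self-normalized bound (see, e.g., \cite{Del09}).

\begin{fact}\label{fact:self}
Let $Z^1,\dots,Z^d$ be independent with mean zero and finite variance, and let $V=\frac12\sum_j\big((Z^j)^2+\E(Z^j)^2\big)$. For every fixed $y\in[-1,1]^d$ and $\omega,u>0$,
\[
\Pr[\ip{y,Z}>\omega V+u/\omega]\le e^{-u}.
\]
\end{fact}
\begin{proof}
For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Taking $x=\omega y^jZ^j$ gives $\E\exp(\omega y^jZ^j-\omega^2(Z^j)^2/2)\le\exp(\omega^2\E(Z^j)^2/2)$. Hence $\E\exp(\omega\ip{y,Z}-\omega^2V)\le1$, and Markov's inequality applies.
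\end{proof}

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
A mechanism $\Mc$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\Mc(X)\in\cT]\le e^\eps\Pr[\Mc(X')\in\cT]+\delta$ for all $X,X'$ that differ in one row and all sets $\cT$.
\end{definition}

A vector-valued mechanism is \emph{$(\eps,\delta)$-DP away from zero} if the inequality holds for all $\cT$ that exclude the zero vector. Under either notion, iterating gives \emph{group privacy} for the same sets $\cT$: if $X,X'$ differ in at most $r$ rows, then
\begin{equation}\label{eq:group}
\Pr[\Mc(X)\in\cT]\le e^{r\eps}\Pr[\Mc(X')\in\cT]+\delta\sum_{i=0}^{r-1}e^{i\eps}.
\end{equation}
DP is preserved by post-processing, by applying a fixed map to each row, and by data-independent mixtures.

\section{A Fingerprinting Lemma for Grouped Rows}\label{sec:fpl}

\subsection{One Dimension}

Let $\phi(v)=\sin v$ for $|v|\le\pi/2$ and $\phi(v)=\sign(v)$ otherwise. This function is continuously differentiable.

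\begin{definition}[Column Distribution]\label{def:col}
Fix $a\in(0,1)$ and a partition of $[n]$ into groups $G_1,\dots,G_m$. With probability $1-a$, the column $x\in\oo^n$ is a \emph{padding column}, which is constant with a uniform sign. Otherwise it is a \emph{code column}, sampled as follows.
\begin{enumerate}
\item Draw $\theta$ uniformly from $[-\pi,\pi]$. Independently, draw i.i.d.\ $g_1,\dots,g_m$ with density $f(g)=\frac2\pi\cos^2g$ on $(-\frac\pi2,\frac\pi2)$.
\item For each $t$ and $i\in G_t$, independently draw $x_i\in\oo$ with mean $\phi(\theta+g_t)$.
\end{enumerate}
The \emph{group scores} and \emph{row scores} of a code column are
\[
\psi_t=2\tan g_t,\qquad\sigma_i=\frac{x_i\,\phi'(\theta+g_t)}{1+x_i\,\phi(\theta+g_t)}\quad(i\in G_t).
\]
All scores of a padding column are $0$.
\end{definition}

In a code column, $\E\psi_t=0$ and $\E\psi_t^2=4$. Given $\theta$ and the $g_t$, the $\sigma_i$ are independent with mean $0$, and their variance is $1$ if $|\theta+g_t|<\pi/2$ and $0$ otherwise. As in \cite{DSSUV15}, the scores compute a derivative.

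\begin{lemma}[Fingerprinting Lemma]\label{lem:fpl}
\leavevmode
\begin{enumerate}
\item In a code column, $\E[\psi_t-\sum_{i\in G_t}\sigma_i\mid\theta,x]=0$ for every $t$.
\item Over the whole column distribution, $\E[\sum_t\psi_t\mid x]=\mu\cdot\chi(x)$ for a number $\mu\ge a/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $z\in\oo^n$. Let $F_t(v)=\prod_{i\in G_t}\frac{1+z_i\phi(v)}2$ and $P_t(\theta)=\int f(g)F_t(\theta+g)\,dg$. In a code column, $\Pr[x=z\mid\theta]=\prod_tP_t(\theta)$. Since $f$ vanishes at $\pm\pi/2$, integration by parts gives
\[
P_t'(\theta)=\int f(g)F_t'(\theta+g)\,dg=\int f(g)\cdot2\tan g\cdot F_t(\theta+g)\,dg .
\]
Where $F_t>0$, the ratio $F_t'/F_t$ is the value of $\sum_{i\in G_t}\sigma_i$ at $x=z$. Where $F_t=0$, also $F_t'=0$. Therefore
\[
\E\Big[\ind_{x=z}\sum_{i\in G_t}\sigma_i\ \Big|\ \theta\Big]=P_t'(\theta)\prod_{t'\ne t}P_{t'}(\theta)=\E[\ind_{x=z}\,\psi_t\mid\theta],
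\]
which proves the first item.

Summing over $t$ gives $\E[\ind_{x=z}\sum_t\psi_t\mid\theta]=\frac{d}{d\theta}\Pr[x=z\mid\theta]$. At $\theta=\pm\pi$ the column is constant with sign $\pm1$. Integrating over $\theta$ and including the padding columns, we get $\E[\ind_{x=z}\sum_t\psi_t]=\frac a{2\pi}\chi(z)$. The two constant columns have equal probability, at most $1/2$. The second item follows.
\end{proof}

\subsection{Increasing the Dimension}

\begin{lemma}\label{lem:high}
Let $\alpha,\eta\in(0,1]$, $\eps\ge1$ and $\delta\le0.6/n$. Let $\Ac\colon\oo^{n\times d}\to\{-1,0,1\}^d$ be $(\eps,\delta)$-DP away from zero. Suppose that $\Pr[\ip{\Ac(X),\chi(X)}\ge\eta d]\ge0.9$ for every $X$ with at most $\alpha d$ unmarked columns. Then
\[
n\eps=\Omega\big(L+\eta\sqrt{\alpha dL}\big),\qquad\text{where }L=\min\{\eps+\ln(1/\delta),\eta^2d\}.
\]
Moreover, if $\eta^2d\ge2\eps+3$ then $n\ge2$.
\end{lemma}

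\begin{proof}
We start with a packing bound. Let all rows of $X$ equal one uniform vector, and compare $X$ with a fixed matrix. By \eqref{eq:group} and Fact~\ref{fact:hoef},
\[
0.9\le e^{n\eps}e^{-\eta^2d/2}+\delta\sum_{i=0}^{n-1}e^{i\eps}.
\]
This fails if $n=1$ and $\eta^2d\ge2\eps+3$. In general it gives $0.9\le e^{n\eps}(e^{-\eta^2d/2}+\delta)$. So $\min\{\ln(1/\delta),\eta^2d/2\}\le2n\eps$, and hence
\begin{equation}\label{eq:pack}
L\le5n\eps .
\end{equation}
If $L=\eta^2d$, then $\eta\sqrt{\alpha dL}\le L$ and we are done. So assume $L=\eps+\Lambda$, where $\Lambda=\ln(1/\delta)$, and set
\[
a=\alpha/100,\qquad s=ad,\qquad u=L+5,\qquad r=\lceil\Lambda/(2\eps)\rceil,\qquad m=\lceil n/r\rceil .
\]
Partition $[n]$ into $m$ groups of size at most $r$. Draw the $d$ columns of $X$ independently according to Definition~\ref{def:col}, so that $\psi_t$ and $\sigma_i$ are now vectors in $\mathbb R^d$. Let $\Theta$ record the type of each column and the value of $\theta$ in each code column. Let $Y=\Ac(X)$ and $T=\sum_t\ip{Y,\psi_t}$.

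\medskip\noindent\emph{Accuracy makes $T$ large.}
By Markov's inequality, with probability at least $0.99$ there are at most $\alpha d$ code columns. So $\ip{Y,\chi(X)}\ge\eta d$ with probability at least $0.89$. Given $X$, the scores of different columns are independent of each other and of $Y$. By Lemma~\ref{lem:fpl}(2),
\[
\E\big(T-\mu\ip{Y,\chi(X)}\big)^2\le\sum_j\E\Big(\sum_t\psi_t^j\Big)^2=4sm .
\]
Chebyshev's inequality now gives
\begin{equation}\label{eq:large}
\Pr\big[T\ge\eta s/\pi-10\sqrt{sm}\big]\ge0.85 .
\end{equation}

\medskip\noindent\emph{Privacy bounds each group and each row.}
Let $\omega=\sqrt{u/s}$. Fix $t$, and condition on $\Theta$ and on all variables of the other groups. Let $V_t$ be the quantity $V$ of Fact~\ref{fact:self} for $Z=\psi_t$ under this conditioning. Unconditionally, $\E V_t=4s$. Define
\[
B_t=\{\ip{Y,\psi_t}>\omega V_t+u/\omega\}.
\]
This event never holds when $Y=0$. If the rows in $G_t$ are replaced by all-ones rows, the output becomes conditionally independent of $\psi_t$, and the event has probability at most $e^{-u}$. Apply \eqref{eq:group} for each value of the variables of group $t$, and average. Since $r-1\le(r-1)\eps\le\Lambda/2$,
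\[
\Pr[B_t]\le e^{r\eps-u}+re^{(r-1)\eps}\delta\le(1+r)e^{-\Lambda/2}\le(1+r)e^{-(r-1)}\le5/r^2 .
\]

Next fix a row $i$, and condition on $\Theta$, on all the $g$'s and on the other rows. Let $U_i$ be the quantity $V$ for $Z=\sigma_i$, so that $\E U_i\le s$. Define
\[
C_i=\{\ip{Y,\sigma_i}>(\omega/r)U_i+ru/\omega\}.
\]
The same argument for a single row gives $\Pr[C_i]\le e^{\eps-u}+\delta=(1+e^{-5})\delta$. Hence $\Pr[\bigcup_iC_i]\le0.61$.

\medskip\noindent\emph{Combining the two scores.}
Let $\Gamma_t=\ip{Y,\psi_t-\sum_{i\in G_t}\sigma_i}$. Given $(\Theta,X,Y)$, this is a sum of $d$ independent terms, which have mean zero by Lemma~\ref{lem:fpl}(1). So $\E\Gamma_t^2\le(4+r)s\le su$.

Suppose that no $C_i$ occurs. If $B_t$ fails, we bound $\ip{Y,\psi_t}$ by the threshold in $B_t$. If $B_t$ holds, we bound it by $|\Gamma_t|+\sum_{i\in G_t}\ip{Y,\sigma_i}$. In both cases
\[
\ip{Y,\psi_t}\le H_t:=\Big(\omega V_t+\frac u\omega\Big)+|\Gamma_t|+\frac\omega r\sum_{i\in G_t}U_i+\ind_{B_t}\cdot\frac{r^2u}{\omega}.
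\]
We have $H_t\ge0$ and $\E H_t\le(5+1+1+5)\sqrt{su}$. By Markov's inequality,
\begin{equation}\label{eq:small}
\Pr\big[T\le120m\sqrt{su}\big]\ge1-0.61-0.1=0.29 .
\end{equation}

The events in \eqref{eq:large} and \eqref{eq:small} intersect, so $\eta s\le130\pi m\sqrt{su}$. Since $u\le6L$, this gives $\eta\sqrt{sL}=O(mL)$. Finally, $r\ge\max\{1,\Lambda/(2\eps)\}\ge L/(3\eps)$. With \eqref{eq:pack} we get $mL\le3n\eps+L\le8n\eps$.
\end{proof}

\section{Framework for Lower Bounds}\label{sec:frame}

We now consider mechanisms that output lists of varying length, possibly empty. The success probability may be arbitrarily small. What matters is how it compares with the expected length of the list.

\begin{definition}[Correlated Mechanism]
Let $\Mc$ map $\oo^{n\times d}$ to finite lists of vectors in $\{-1,0,1\}^d$, and let
\[
P(X)=\Pr[\exists y\in\Mc(X):\ \ip{y,\chi(X)}\ge\eta d].
\]
For $R\ge1$, we call $\Mc$ \emph{$(\alpha,\beta,\eta,R)$-correlated} if $P(X)\ge\beta$ and $\E|\Mc(X)|\le R\cdot P(X)$ for every $X$ with at most $\alpha d$ unmarked columns.
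\end{definition}

\begin{lemma}[Framework]\label{lem:frame}
Let $\Mc$ be $(\alpha,\beta,\eta,R)$-correlated, with $\alpha\le1/2$ and $\eta^2d\ge768\ln(400R)$. If $\Mc$ is $(\eps,\delta)$-DP with $\eps\ge1$ and $\delta\le0.6\beta/n$, then
\[
n\eps=\Omega\big(L+\eta\sqrt{\alpha dL}\big),\qquad\text{where }L=\min\{\eps+\ln(\beta/\delta),\eta^2d\}.
\]
If $\eps=1$, then also $n\ge2$.
\end{lemma}

The proof uses the following algorithm, with $d'=\lfloor d/2\rfloor\ge d/3$.

\begin{algorithm}[$\Hc$]
Input: $X\in\oo^{n\times d'}$.
\begin{enumerate}
\item Append $d-d'$ all-ones columns. Multiply each column by an independent uniform sign and permute the columns uniformly. Call the result $\tilde X$.
\item Run $\Mc(\tilde X)$, and undo the permutation and the signs in each candidate.
\item A candidate \emph{passes} if its average over the appended coordinates is at least $\eta/2$. Output the first $d'$ coordinates of the first candidate that passes, or $\bot$ if there is none.
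\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The mechanism $\Hc$ is $(\eps,\delta)$-DP. Let $G(X)=\Pr[\Hc(X)\ne\bot]$.

\medskip\noindent\emph{The holdout test.}
Fix $X$ with at most $\alpha d'$ unmarked columns, and let $\bar P=\E P(\tilde X)\ge\beta$. Condition on $\tilde X$ and on the list $\Mc(\tilde X)$. Each bijection between the marked columns before and after Step 1 is consistent with exactly one choice of their signs. So this bijection is uniform.

For a candidate $y$, let $\rho$ be the average of $y^j\chi(\tilde X)^j$ over the marked columns of $\tilde X$. Consider the same average over the appended columns only, and over the marked columns of $X$ only. Call $y$ \emph{misleading} if one of these differs from $\rho$ by more than $\eta/8$. Both are averages over uniform subsets of size at least $d/6$. By Fact~\ref{fact:hoef}, $y$ is misleading with probability at most $4e^{-\eta^2d/768}\le\frac1{100R}$. Since $\E|\Mc(\tilde X)|\le R\bar P$, a misleading candidate exists with probability at most $0.01\bar P$.

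Suppose that there is none. A candidate with $\ip{y,\chi(\tilde X)}\ge\eta d$ has $\rho\ge\eta$, so it passes. Every passing candidate has average at least $\eta/4$ on the marked columns of $X$, of which there are at least $d'/2$. Therefore
\begin{equation}\label{eq:hold}
G(X)\ge0.99\bar P\ge0.99\beta,\qquad\Pr\big[\Hc(X)\ne\bot,\ \ip{\Hc(X),\chi(X)}<\eta d'/8\big]\le0.01\bar P\le\frac{G(X)}{99}.
\end{equation}

\medskip\noindent\emph{Conditioning.}
For every $X$, let $\bar G(X)=\max\{G(X),\beta\}$. Let $\Ac(X)$ output each vector $y$ with probability $\Pr[\Hc(X)=y]/\bar G(X)$, and add the remaining probability to the zero vector. By \eqref{eq:hold}, if $X$ has at most $\alpha d'$ unmarked columns, then $\ip{\Ac(X),\chi(X)}\ge\eta d'/8$ with probability at least $0.98$.

Let $X,X'$ be arbitrary neighbors. Privacy of $\Hc$ and $\delta\le\beta$ give $\bar G(X')\le(e^\eps+1)\bar G(X)\le e^{2\eps}\bar G(X)$. So for every $\cT$ that excludes zero,
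\[
\Pr[\Ac(X)\in\cT]\le\frac{e^\eps\Pr[\Hc(X')\in\cT]+\delta}{\bar G(X)}\le e^{3\eps}\Pr[\Ac(X')\in\cT]+\frac\delta\beta .
\]
Thus $\Ac$ is $(3\eps,\delta/\beta)$-DP away from zero. The bound follows from Lemma~\ref{lem:high} with dimension $d'$ and advantage $\eta/8$. The last statement follows too, since $(\eta/8)^2d'\ge4\ln400\ge9$.
\end{proof}

\section{Betting on the Padding}\label{sec:bet}

This section shows that a weakly accurate mechanism below the guessing threshold yields a correlated mechanism with $R$ polynomial in $d$.

The function $D(\eta)/\eta^2$ extends to a positive continuous function on $[0,1]$. So we can fix $\tau\in(0,\gamma/100]$, depending only on $\gamma$, such that $D((1-\tau)\eta)\ge(1-\gamma/4)D(\eta)$ for all $\eta\in(0,1]$. Set
\[
d'=\lfloor\tau d\rfloor,\qquad p=\lfloor d/2\rfloor-d',\qquad\kappa=(1-\tau)\eta,\qquad K=\lceil160/(\gamma\eta^2)\rceil .
\]

\begin{algorithm}[$\Bet$]
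Input: $X\in\oo^{n\times d'}$.
\begin{enumerate}
\item Form the matrix $(X,-X)$. For each $b\in\oo$, append $p$ $b$-marked padding columns, numbered $1,\dots,p$. If $d$ is odd, append one more $1$-marked column. Permute the $d$ columns uniformly to get $\tilde X$, and let $(q_1,\dots,q_\ell)=\Mc(\tilde X)$.
\item For $h\in[\ell]$, define $y_h\in\{-1,0,1\}^{d'}$ by $y_h=\frac12(q_h'-q_h'')$, where $q_h'$ and $q_h''$ are the entries of $q_h$ at the positions of $X$ and of $-X$. Let $z^b_{h,t}\in\oo$ be $b$ times the entry of $q_h$ at the $t$-th $b$-marked padding column.
\item Let $w_{h,0}=\beta/\ell$. For $t\in[p]$, let
\[
m_{h,t}=e^{-4\tau\eta^2}(1+\kappa z^1_{h,t})(1+\kappa z^{-1}_{h,t}),\qquad w_{h,t}=m_{h,t}\,w_{h,t-1}.
\]
Let $W_t=1+\sum_hw_{h,t}$ and $\nu_{h,t}=w_{h,t-1}/W_{t-1}$.
\item Start with an empty list and make $K$ independent draws. In a draw, choose $t\in[p]$ uniformly, then add $y_h$ with probability $\nu_{h,t}$ and add nothing with probability $1/W_{t-1}$. Output the list.
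\end{enumerate}
\end{algorithm}

Steps 2--4 use only the permutation and the output of $\Mc$. So if $\Mc$ is $(\eps,\delta)$-DP, then so is $\Bet$.

\begin{lemma}\label{lem:bet}
Assume \eqref{eq:standing} and $\ell/\beta\le e^{(1-\gamma)D(\eta)d}$. If $\Mc$ is $(\alpha,\beta,\eta,\ell)$-weakly-accurate, then $\Bet$ is $(\alpha/2,\ 0.9\beta,\ \tau\eta/4,\ R)$-correlated, where $R=10K/(\tau\eta^2)$.
\end{lemma}

\begin{proof}
Fix $X$ with $v\le\alpha d'/2$ unmarked columns. Then $\tilde X$ has at least $d/2-(v+\frac12)$ marked columns of each sign. We have $v+\frac12\le\alpha d/2$. For $v=0$ this holds because $\alpha d\ge1$, and otherwise because $v+\frac12\le2v$. So $\tilde X$ is $\alpha$-padded. Call $y_h$ \emph{correct} if $\ip{y_h,\chi(X)}\ge\tau\eta d'/4$, and let $P$ be the probability that $\Bet(X)$ contains a correct vector.

Let $\mathcal F_t$ be generated by $\tilde X$, by $q_1,\dots,q_\ell$, and by the positions of the first $t$ padding columns of each sign. All $b$-marked columns are identical. Hence, given $\mathcal F_{t-1}$, the remaining $b$-marked columns are arranged uniformly over the remaining $b$-marked positions, independently for the two values of $b$. Let $\rho^b_{h,t}$ be the average of $bq_h^j$ over these positions $j$. Call $(h,t)$ \emph{promising} if $\rho^1_{h,t}+\rho^{-1}_{h,t}\ge2\tau\eta$. This property and $\nu_{h,t}$ are both $\mathcal F_{t-1}$-measurable. Define
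\[
S=\frac1p\sum_{h,t}\nu_{h,t},\qquad S_1=\frac1p\sum_{(h,t)\text{ promising}}\nu_{h,t},\qquad S_2=\frac1p\sum_{\substack{(h,t)\text{ promising}\\ y_h\text{ correct}}}\nu_{h,t}.
\]
Given Steps 1--3, a draw adds a vector with probability $S$, and adds a correct vector with probability at least $S_2$. In particular $P\ge\E S_2$.

\medskip\noindent\emph{Promising candidates are usually correct.}
The quantity $2\ip{y_h,\chi(X)}$ is the sum, over both $b$, of $bq_h^j$ over the $d'-v$ positions that hold the $b$-marked columns of $(X,-X)$. If $(h,t)$ is promising, its mean given $\mathcal F_{t-1}$ is at least $2\tau\eta(d'-v)\ge\tau\eta d'$. By Fact~\ref{fact:hoef}, $y_h$ is then incorrect with conditional probability at most $\zeta:=e^{-\tau^2\eta^2d'/16}$. Therefore
\begin{equation}\label{eq:prom}
\E[S_1-S_2\mid\mathcal F_0]\le\zeta\,\E[S_1\mid\mathcal F_0]\le\zeta .
\end{equation}
Assumption \eqref{eq:standing} gives $\eta^2\ge1/d$ and, for large $C_\gamma$, $\zeta\le\gamma\eta^2/3200$. In particular, \eqref{eq:prom} gives $\E S_1\le2\E S_2\le2P$.

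\medskip\noindent\emph{Only promising candidates gain.}
Let
\[
\bar m_{h,t}=\E[m_{h,t}\mid\mathcal F_{t-1}]=e^{-4\tau\eta^2}(1+\kappa\rho^1_{h,t})(1+\kappa\rho^{-1}_{h,t}).
\]
Always $\bar m_{h,t}\le4$. If $(h,t)$ is not promising, then $\bar m_{h,t}\le e^{-2\tau\eta^2}\le1-\tau\eta^2$. In both cases, $\bar m_{h,t}-1\le4\cdot\ind_{(h,t)\text{ promising}}-\tau\eta^2$. Also,
\[
\ln W_t-\ln W_{t-1}\le\frac{W_t}{W_{t-1}}-1=\sum_h\nu_{h,t}(m_{h,t}-1),\qquad\ln W_0\le\beta .
\]
Summing over $t$ gives
\begin{equation}\label{eq:wealth}
0\le\ln W_p\le\beta+p\,(4S_1-\tau\eta^2S)+Z,\qquad\text{where }Z=\sum_{t=1}^p\sum_h\nu_{h,t}(m_{h,t}-\bar m_{h,t}).
\end{equation}
Each $m_{h,t}$ lies in a fixed interval of length at most $4\eta$, and $\sum_h\nu_{h,t}\le1$. So $Z$ is a sum of $p$ martingale differences, each bounded by $4\eta$.

\medskip\noindent\emph{Success is preserved.}
With probability at least $\beta$, some $q_h$ $\eta$-agrees with $\tilde X$. This event is in $\mathcal F_0$. Condition on an outcome of $\mathcal F_0$ in it, and fix such an $h$. Each of the following then fails with probability at most $0.01$:
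\[
\text{(i)}\ \sum_{t,b}z^b_{h,t}\ge2p\kappa,\qquad\text{(ii)}\ Z\le\gamma\eta^2d/16,\qquad\text{(iii)}\ S_1-S_2\le\gamma\eta^2/32 .
\]
Indeed, the sum in (i) has mean at least $2p\eta$. So Fact~\ref{fact:hoef} bounds the failure probabilities of (i) and (ii) by $e^{-\tau^2\eta^2p}$ and $e^{-\gamma^2\eta^2d/4096}$, which are small by \eqref{eq:standing}. Item (iii) follows from \eqref{eq:prom} and Markov's inequality.

Assume (i)--(iii). By (i), at least a $\frac{1+\kappa}2$ fraction of the $z^b_{h,t}$ equal $1$, so $\sum_{t,b}\ln(1+\kappa z^b_{h,t})\ge2pD(\kappa)$. Using $(1-3\tau)d\le2p\le d$ and $\eta^2\le2D(\eta)$,
\begin{align*}
\ln W_p\ge\ln w_{h,p}&\ge2pD(\kappa)-4\tau\eta^2p-\ln(\ell/\beta)\\
&\ge\big((1-3\tau)(1-\gamma/4)-4\tau-(1-\gamma)\big)D(\eta)d\ \ge\ \frac\gamma2D(\eta)d\ \ge\ \frac{\gamma\eta^2d}4 .
\end{align*}
Since $\beta\le1\le\gamma\eta^2d/16$, (ii) and \eqref{eq:wealth} give $4pS_1\ge\gamma\eta^2d/8$. So $S_1\ge\gamma\eta^2/16$, and by (iii) $S_2\ge\gamma\eta^2/32$. The $K$ draws then contain no correct vector with probability at most $e^{-5}<0.01$. Altogether, $P\ge0.96\beta$.

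\medskip\noindent\emph{The list is short in expectation.}
Take unconditional expectations in \eqref{eq:wealth}. Since $\E Z=0$,
\[
\tau\eta^2\,\E S\le4\E S_1+\beta\le8P+2P .
\]
Hence $\E|\Bet(X)|=K\cdot\E S\le R\cdot P$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main} (Basic Tool)}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]\label{thm:main2}
Assume \eqref{eq:standing} and $\ell/\beta\le e^{(1-\gamma)D(\eta)d}$. If $\Mc$ is $(\alpha,\beta,\eta,\ell)$-weakly-accurate and $(\eps,\delta)$-DP, with $\eps\ge1$ and $\delta\le\frac\beta{2n}$, then $n\eps\ge c_\gamma(L+\eta\sqrt{\alpha dL})$ for $L=\min\{\eps+\ln(\beta/\delta),\eta^2d\}$. In addition, $n\ge2$ if $\eps=1$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:frame} to $\Bet$, with the parameters from Lemma~\ref{lem:bet}. Since $\eta^2\ge1/d$, we have $R=O_\gamma(d^2)$. So \eqref{eq:standing} gives $(\tau\eta/4)^2d'\ge768\ln(400R)$. Also $\delta\le0.6\cdot0.9\beta/n$. Passing from $\Mc$ to $\Bet$ changes each of $\alpha$, $\eta$, $d$ and $L$ by a factor bounded in terms of $\gamma$.
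\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For bounded $d$ the lower bound is trivial. Otherwise take $\gamma=0.001$, so that $2^{0.53d}\le e^{(1-\gamma)D(0.8)d}$. Here $L=\min\{1+\ln(4n),0.64d\}$. The theorem first gives $n=\Omega(\sqrt{\alpha d})$, and hence $L=\Omega(\log(\alpha d))$. Substituting this back gives the lower bound. For optimality, use the upper bound of Theorem~\ref{thm:ext} with $k=\eps=1$ and $\Delta=\frac1{4n}$, where $L=O(\log(2n))$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:ext} (Extended Tool)}

As in \cite{PTU24}, we plant the input in a random block. The minimax theorem makes this a worst-case reduction.

\begin{claim}\label{claim:blocks}
If an $(\eps,\delta)$-DP mechanism on $n$ rows is $(\alpha,\beta,\eta,\ell)$-weakly-accurate on $k$ blocks, then some $(\eps,\delta)$-DP mechanism on $n/k$ rows is $(\alpha,\beta/k,\eta,\ell)$-weakly-accurate.
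\end{claim}
\begin{proof}
Consider a finite zero-sum game. The minimizer picks an $\alpha$-padded block $X$. The maximizer picks a position for it and $k-1$ further $\alpha$-padded blocks. The payoff is the probability that the mechanism, run on the assembled matrix, outputs a vector that $\eta$-agrees with $X$.

Against any distribution on $X$, the maximizer can choose a uniform position and draw the other blocks independently from that distribution. The $k$ blocks are then i.i.d.\ and independent of the position, so the payoff is at least $\beta/k$. By the minimax theorem, one mixed strategy achieves $\beta/k$ against every $X$. It does not depend on the data, so the resulting mechanism is $(\eps,\delta)$-DP.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ext}]
By Claim~\ref{claim:blocks} we may take $k=1$, which leaves $\Delta$ unchanged. If $n\Delta>1/11$ we are done, so assume $n\Delta\le1/11$. For $\eps\ge1$, apply Theorem~\ref{thm:main2} and note that $\ln(1+(e^\eps-1)/\Delta)\le\eps+\ln(1/\Delta)$.

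For $\eps<1$, let $w=\min\{\lfloor1/\eps\rfloor,n\}$ and $n'=\lceil n/w\rceil\le2n/w$. Given $n'$ rows, repeat each a fixed number of times between $1$ and $w$ to get $n$ rows, and run the mechanism. Repetition does not change the marked columns. By \eqref{eq:group}, the new mechanism is $(1,\beta\Delta')$-DP with $\Delta'=ew\Delta\le\frac1{2n'}$.

Theorem~\ref{thm:main2} gives $n'\ge2$. So $w=\lfloor1/\eps\rfloor$ and $n\ge n'/(4\eps)$. It also gives $n'\ge c_\gamma(L'+\eta\sqrt{\alpha dL'})$ with $L'=\min\{\ln(e/\Delta'),\eta^2d\}$. The number $x=e/\Delta'$ is at least $\max\{\eps/\Delta,2e\}$. Hence $1+(e^\eps-1)/\Delta\le1+2x\le x^2$, and $L'\ge L/2$.
\end{proof}

\section{Applications}\label{sec:apps}

Both reductions follow \cite{PTU24}, except that we keep the whole list of outputs. We use $\eta=0.8$ and $\gamma=0.001$.

\subsection{Averaging}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
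Let $\alpha=1/(100\lambda^2)$, so that \eqref{eq:standing} holds for large $C$. The rows of an $\alpha$-padded $X$ have diameter at most $r=2\sqrt{\alpha d}$. Let $q$ be within $\lambda r$ of their average. Each marked column on which $\sign(q)$ is wrong adds at least $1$ to the squared distance. So there are at most $\lambda^2r^2=0.04d\le0.1|\cJ_X^b|$ such columns, and $\sign(q)$ $0.8$-agrees with $X$. The signs of the estimator's outputs thus form an $(\alpha,\beta,0.8,\ell)$-weakly-accurate mechanism, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Clustering}

\begin{proof}[Proof of Theorem~\ref{thm:clust}]
Let $k'=k-1$ and $\alpha=1/(160(2\lambda)^{2/z})$, so that \eqref{eq:standing} holds for large $C$. Let $n_0\ge1$ be an integer with $k'n_0\le n$, and suppose that
\begin{equation}\label{eq:xi}
\xi\le\tfrac12\,40^{-z/2}k'n_0 .
\end{equation}
Given $k'$ $\alpha$-padded blocks of $n_0$ rows each, scale the rows by $1/\sqrt d$ and add $n-k'n_0$ copies of the origin. Run the algorithm and output the signs of all $k$ centers.

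Using one row of each block and the origin as centers shows that $\mathrm{OPT}\le k'n_0(4\alpha)^{z/2}$. So with probability at least $\beta$ the cost is at most $40^{-z/2}k'n_0$. Suppose that no output vector $0.8$-agrees with any block. Then each nonzero point differs in sign from each center on more than $\frac{1-\alpha}{20}d\ge d/40$ coordinates, and the cost exceeds $40^{-z/2}k'n_0$. Hence our mechanism is $(\alpha,\beta,0.8,k)$-weakly-accurate on $k'$ blocks.

We have $\delta\le\frac{\beta/k'}{2n_0}$ and $kk'/\beta\le2^{d/2}$. By Claim~\ref{claim:blocks} and Theorem~\ref{thm:main2}, $n_0\ge B:=\max\{2,c(L+\sqrt{\alpha dL})\}$ for an absolute constant $c>0$. So \eqref{eq:xi} fails for $n_0=\min\{\lceil B\rceil-1,\lfloor n/k'\rfloor\}$. This $n_0$ satisfies $k'n_0\ge\frac12\min\{k'B,n\}$, which gives the theorem.
\end{proof}

\appendix

\section{Matching Upper Bounds}\label{sec:upper}

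\begin{proof}[Proof of Fact~\ref{fact:guess}]
We claim that $N$ uniform signs contain at least $\frac{1+\eta}2N$ ones with probability at least $e^{-D(\eta)N}/(N+1)^2$. This is trivial for $N=0$. Otherwise let $j=\lfloor\frac{1+\eta}2N\rfloor$. If $j<N/2$, the probability is at least $1/2$. If $j\ge N/2$, the standard entropy bound gives $\binom Nj2^{-N}\ge e^{-D(\eta)N}/(N+1)$, and rounding $j$ up loses at most another factor $N+1$.

Apply the claim to $\cJ_X^1$ and to $\cJ_X^{-1}$. One guess $\eta$-agrees with $X$ with probability at least $e^{-D(\eta)d}/(d+1)^4$. So $\ell$ guesses succeed with probability at least $1-e^{-3\beta}\ge\beta$.
\end{proof}

The next lemma uses known techniques: the filtering of \cite{TCKMS22,AL22} and the exponential mechanism \cite{MT07}. We give the proof because we need a bound with no extra logarithms.

\begin{lemma}\label{lem:base}
Let $\eps\ge1$, $\delta\le1/2$ and $\eta\le0.9$, and let $\eta^2d$ exceed a large absolute constant. Let $L=\min\{\eps+\ln(1/\delta),\eta^2d\}$. There is an $(\eps,\delta)$-DP mechanism on $n=O(1+(L+\eta\sqrt{\alpha dL})/\eps)$ rows with the following property. If $X$ has at most $\alpha d$ unmarked columns, the output is within total variation distance $0.01$ of a vector $q\in\oo^d$ with independent coordinates such that $\E[bq^j]\ge1.1\eta$ for all $b$ and $j\in\cJ_X^b$.
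\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. The functions $2\Phi(4\eta)-1$ and $\tanh(4\eta)$ are concave for $\eta\ge0$, vanish at $0$, and exceed $0.99$ at $\eta=0.9$. So both are at least $1.1\eta$ on $[0,0.9]$. Let $\bar x$ be the average row.

\medskip\noindent\emph{Case 1: $L=\eps+\ln(1/\delta)$.}
Take $n=\lceil C(L+\eta\sqrt{\alpha dL})/\eps\rceil\ge C$ for a large constant $C$. Let $f_i$ be the fraction of rows within Hamming distance $\alpha d$ of $x_i$. Let $w_i=\max\{0,2f_i-1\}$, $W=\sum_iw_i$ and $\mu=\sum_iw_ix_i/W$, with $\mu=0$ if $W=0$. If $W+\mathrm{Lap}(6/\eps)<3n/4$, output a fixed vector. Otherwise output $\sign(\mu+\mathcal N(0,(4\eta)^{-2}I))$.

If $X$ has at most $\alpha d$ unmarked columns, then $W=n$ and $\mu=\bar x$. The test fails with probability at most $e^{-n\eps/24}\le0.01$. When it passes, $\E[bq^j]=2\Phi(4\eta)-1$ on the $b$-marked columns.

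For privacy, let $X'$ be a neighbor of $X$. The weight of each unchanged row moves by at most $2/n$, so $|W-W'|\le3$ and the test is $(\eps/2,0)$-DP. If $W<n/2$, the test passes on $X$ with probability at most $e^{-n\eps/24}\le\delta$, and the DP inequality for the ordered pair $(X,X')$ follows.

If $W\ge n/2$, some unchanged row has weight above $2/n$, and so has positive weight in both datasets. Within one dataset, any two rows of positive weight are within Hamming distance $\alpha d$ of a common row. Translate so that the unchanged row is the origin. All rows of positive weight then have norm at most $\varrho=2\sqrt{2\alpha d}$, and the two weighted sums differ by at most $4\varrho$. Hence
\[
\|\mu-\mu'\|_2\le\frac{4\varrho+|W-W'|\varrho}{W}\le\frac{40\sqrt{\alpha d}}n .
\]
Two spherical Gaussians whose means are $x$ standard deviations apart satisfy the DP inequality with parameters $(x^2/2+x\sqrt{2\ln(1/\delta)},\ \delta)$ \cite{BS16}. Here $x\le160\eta\sqrt{\alpha d}/n\le\eps/(4\sqrt L)$, so the first parameter is at most $\eps/2$. Composing with the test gives $(\eps,\delta)$-DP.

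\medskip\noindent\emph{Case 2: $L=\eta^2d$.}
Let $B=64\eta^2d$ and $n=\lceil4B/\eps\rceil$. Let $u(q)$ be the average over $i$ of $4\eta\ip{q,x_i}$, with each term clipped to $[-B,B]$. Output $q\in\oo^d$ with probability proportional to $e^{u(q)}$. The sensitivity of $u$ is $2B/n$, so this is $(\eps,0)$-DP.

Let $v(q)=4\eta\ip{q,\bar x}$. The distribution proportional to $e^v$ is a product distribution with $\E[bq^j]=\tanh(4\eta)$ on the $b$-marked columns. For uniform $q$, Fact~\ref{fact:hoef} gives $\Pr[u\ne v]\le2ne^{-2B}$. Also $\E e^v\ge1$ and $\E e^{2v}\le e^{B/2}$. By Cauchy--Schwarz, the total variation distance between the two distributions is at most
\[
\E|e^u-e^v|\le2ne^{-B}+\sqrt{2n}\,e^{-3B/4}\le0.01 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ext}]
Suppose first that $n/k\ge1/\Delta$. With probability $\beta$ output a uniformly random row, and otherwise output a fixed vector. This is $(0,\beta/n)$-DP with $\beta/n\le\delta$, and every row $\eta$-agrees with its own block.

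Let $\bar\eps=\min\{\eps,1\}$. If $\Delta\ge\bar\eps/2$, then $N\ge\frac1{2\Delta}$, so the mechanism above suffices. This is immediate for $\eps\ge1$, and for $\eps<1$ it follows from $\ln(1+x)\ge x/2$ on $[0,2]$. It remains to treat the case $\Delta<\bar\eps/2$ and $N=1+(L+\eta\sqrt{\alpha dL})/\eps$.

Apply Lemma~\ref{lem:base} with $\eps_0=\max\{\eps,1\}$ and $\delta_0=\Delta/\bar\eps$, and let $n_1$ be its number of rows. Since $\min\{\eps_0+\ln(1/\delta_0),\eta^2d\}=O(L)$, we have $n_1=O(\bar\eps N)$. Run that mechanism on $n_1$ rows sampled without replacement from one block. For large $C$, the sampling rate is $p\le\bar\eps/2$. Such subsampling turns $(\eps_0,\delta_0)$-DP into $(\ln(1+p(e^{\eps_0}-1)),\ p\delta_0)$-DP \cite{BBG18}, so the result is $(\eps,\Delta/2)$-DP.

Marked columns of the block stay marked in the sample, and an $\alpha$-padded block has at least $d/4$ of each sign. By Lemma~\ref{lem:base} and Fact~\ref{fact:hoef}, the output $\eta$-agrees with the block with probability at least $0.99-2e^{-\eta^2d/800}\ge0.9$.

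Finally, with probability $\beta/0.9$ run this procedure on a uniformly random block, and otherwise output a fixed vector. The success probability is at least $\beta$. A row affects only its own block, so the mechanism is $\big(\eps,\frac{\beta}{0.9k}\cdot\frac\Delta2\big)$-DP, and hence $(\eps,\delta)$-DP.
\end{proof}

\end{document}
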